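# Learning Factor Graphs in Polynomial Time with Optimal Dependence on Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of samples needed to learn a factor graph efficiently in KL-divergence depends on $\gamma$, the smallest conditional probability of a variable given the others. For factors of size $k$ with Markov blankets of size $b$, Abbeel, Koller and Ng proved a bound proportional to $\gamma^{-6(k+b)}$. Later algorithms achieve $\gamma^{-O(k)}$ by recovering the parameters, a task that requires $\Omega(\gamma^{-k})$ samples. We show that the correct exponent is $\lceil k/2\rceil$. For a known structure of bounded connectivity, $\tilde O(n\gamma^{-\lceil k/2\rceil}/\epsilon)$ samples give symmetrized KL-divergence $\epsilon$ in linear time. We attain the same exponent in polynomial time for an unknown structure, even with no bound on connectivity. Assuming indistinguishability obfuscation and injective pseudorandom generators, no polynomial-time algorithm has a smaller exponent, whatever unnormalized model it returns. For a known structure, the lower bound matches the upper bound in $n$, $\gamma$ and $\epsilon$ simultaneously, up to logarithms.

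## 1 Introduction

A factor graph represents a distribution $P$ over $n$ variables as a product of local functions. Abbeel, Koller and Ng (2005) showed that factor graphs of bounded factor size and connectivity can be learned in polynomial time from polynomially many samples, without inference. Their bounds, like those of their successors, deteriorate quickly as the interactions become strong. This strength is measured by $\gamma=\min_{x,i}P(x_i\mid x_{-i})$, which is exponentially small in the weights.

We ask what power of $1/\gamma$ an efficient learner must pay. Estimating a factor over $k$ variables can require seeing $k$ unlikely values at once, which takes $\gamma^{-k}$ samples. An algorithm with unlimited time needs only a power of $\log(1/\gamma)$ to learn the distribution. We prove that the answer for efficient algorithms is

$$\gamma^{-r},\qquad r=\lceil k/2\rceil .$$

Our starting point is a parameterization that expands $\log P(y)-\log P(x)$ around both $x$ and $y$. The canonical parameterization expands around one assignment and changes up to $k$ variables at a time. With two assignments, $r$ changes suffice. The resulting estimate is accurate on typical assignments, although individual parameters may be badly wrong. A penalty term keeps the remaining assignments from acquiring too much mass.

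The table gives sample sizes for symmetrized KL-divergence $\epsilon\le1$. It omits logarithms, and constants that depend on factor size, domain size and (in the first two rows) connectivity.

| Setting | Abbeel et al. | This paper | Conditional lower bound |
|---|---|---|---|
| Known structure | $n^2\gamma^{-(k+b)}/\epsilon^2$ | $n\gamma^{-r}/\epsilon$ | $n\gamma^{-r}/\epsilon$ |
| Unknown structure | $n^4\gamma^{-6(k+b)}/\epsilon^4$ | $n^2\min(n,1/\gamma)^{k-r}\gamma^{-r}/\epsilon$ | $n\gamma^{-r}/\epsilon$, and $n^2\gamma^{-r}/\epsilon$ if $k\ge3$ |
| Unknown structure, any connectivity | not covered | $n^{5k}\gamma^{-r}/\epsilon$ | as in the row above |

The upper bounds are unconditional. The lower bounds rest on a cryptographic assumption and apply when $\gamma$ is a sufficiently small inverse power of $n$. Our algorithms return factor graphs whose factors have bounded size but may be larger than those of $P$.

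## 2 Preliminaries

### 2.1 Factor Graph Distributions

The variables $X_1,\dots,X_n$ each take between $2$ and $v$ values. A function has *order at most $j$* if it is a sum of functions of at most $j$ variables each. Throughout, $P$ is a positive Gibbs distribution with factors of size at most $k$, where $2\le k\le n$. Thus $H=\log P$ has order at most $k$.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $B_i$ | Markov blanket of $X_i$: the other variables sharing a factor with it |
| $d$ | bound on $\max_i\lvert B_i\rvert$; one may take $d=k+b-1$ |
| $\gamma$ | a lower bound on all $P(x_i\mid x_{-i})$, given to the algorithm |
| $r,\ \ell$ | $\lceil k/2\rceil$ and $\log(2/\gamma)>1$ |
| $\delta,\ L$ | failure probability, and $(2d+1)\log(2nv)+\log(8/\delta)$ |
| $D_{\rm s}(P,\tilde P)$ | $D(P\Vert\tilde P)+D(\tilde P\Vert P)$ |
| $N_A(z)$ | number of samples with $X_A=z$ |

Constants $C$ and $O(\cdot)$ depend only on $k,v,d$, and $C$ may change from line to line. Running times count arithmetic operations.

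The conditional probability of $X_i=x_i$ given any set of other variables is an average of full conditionals, so it is at least $\gamma$. The chain rule then gives, for disjoint $U,A$, any assignment $c$ to $U$, and any $f$,

$$P(X_U=c\mid X_A)\ge\gamma^{|U|},\qquad \mathbb E_P f(c,X_{-U})^2\le\gamma^{-|U|}\,\mathbb E_Pf^2. \tag{1}$$

Call a set of $m$ IID samples *regular* if $|N_A(z)-\mu|\le\sqrt{2\mu L}+L$ for all $|A|\le2d+1$ and all $z$, where $\mu=mP(X_A=z)$. By Bernstein's inequality and a union bound, this has probability at least $1-\delta/4$. Regularity implies $|N_A(z)-\mu|\le\mu/2+2L$. Hence, for $0<t\le1$,

$$\frac15\le\frac{L+tN_A(z)}{L+t\mu}\le3,\qquad\text{and}\qquad N_A(z)\ge\mu/4\ \text{ if }\mu\ge8L. \tag{2}$$

We control divergences through $\psi(t)=e^t-1-t$, which satisfies

$$\psi(2t)\le2t^2\max(1,e^{2t}),\qquad \psi(2t)\le e^{2t}+2|t|. \tag{3}$$

**Lemma 1.** *If $P$ is any distribution on a finite set and $\tilde P\propto Pe^W$, then*
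$$D_{\rm s}(P,\tilde P)=\mathbb E_{\tilde P}W-\mathbb E_PW\le\mathbb E_P\,\psi(2W).$$

*Proof.* The function $\Lambda(t)=\log\mathbb E_Pe^{tW}$ is convex and $\Lambda(0)=0$. Therefore
$$D_{\rm s}=\Lambda'(1)-\Lambda'(0)\le\Lambda(2)-\Lambda(1)-\Lambda'(0)\le\Lambda(2)-2\Lambda'(0).$$
Now use $\log y\le y-1$. □

### 2.2 The Canonical Parameterization

For full assignments $x,y$ and a set $T$ of variables, put

$$\partial_Tf(x;y)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(y_U,x_{-U}).$$

Möbius inversion gives

$$f(y_S,x_{-S})=\sum_{T\subseteq S}\partial_Tf(x;y). \tag{4}$$

A term vanishes if $T$ contains a variable on which $f$ does not depend. It also vanishes if $|T|$ exceeds the order of $f$. For $f=H$, the terms are the logarithms of the canonical factors with baseline $x$.

These factors cannot in general be estimated from $o(\gamma^{-k})$ samples. For $\gamma\le1/4$, take $P(x)\propto(2\gamma)^{x_1+\dots+x_k}$ on $k$ bits, and obtain $P'$ by doubling the weight of the all-ones assignment. Both have all conditionals at least $\gamma$. Their top canonical factors differ by a factor of two, but their total variation distance is at most $(2\gamma)^k$.

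## 3 Parameter Estimation

### 3.1 A Two-Point Parameterization

Define the log-odds

$$g_{i,a,a'}(z)=\log P(X_i=a'\mid z_{-i})-\log P(X_i=a\mid z_{-i}).$$

This function depends only on $z_{B_i}$, has order at most $k-1$, and is bounded by $\ell$ in absolute value. Define also the linear operator

$$\mathcal I_{x,y}[f]=\sum_{s=0}^{r-1}\alpha_s\sum_{|T|=s}\bigl(\partial_Tf(x;y)+\partial_Tf(y;x)\bigr),\qquad \alpha_s=\frac{\binom r{s+1}}{(s+1)\binom{2r}{s+1}}.$$

It evaluates $f$ only within Hamming distance $r-1$ of $x$ or $y$.

**Proposition 2.** *For all assignments $x,y$,*
$$H(y)-H(x)=\sum_{i=1}^n\mathcal I_{x,y}[g_{i,x_i,y_i}].$$

*Proof.* Let $Z_t$ take each coordinate independently from $y$ with probability $t$, and otherwise from $x$. Differentiating one coordinate at a time gives
$$\tfrac{d}{dt}\,\mathbb EH(Z_t)=\sum_i\mathbb Eg_{i,x_i,y_i}(Z_t).$$
It therefore suffices to prove $\int_0^1\mathbb Ef(Z_t)\,dt=\mathcal I_{x,y}[f]$ for every $f$ of order at most $k-1$. By (4),

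$$p(t):=\mathbb Ef(Z_t)=\sum_Tt^{|T|}\partial_Tf(x;y)=\sum_T(1-t)^{|T|}\partial_Tf(y;x),$$

and $p$ has degree at most $k-1\le2r-1$. Integrating $\int_0^1t^r(1-t)^rp^{(2r)}(t)\,dt=0$ by parts $2r$ times gives Hermite's two-point rule,

$$\int_0^1p(t)\,dt=\sum_{s=0}^{r-1}\frac{\alpha_s}{s!}\bigl(p^{(s)}(0)+(-1)^sp^{(s)}(1)\bigr).$$

Read off the derivatives from the two expansions of $p$. □

Given estimates $\hat g$ of the log-odds and a baseline $\bar x$, all our algorithms form

$$\hat H(x)=\sum_i\mathcal I_{\bar x,x}[\hat g_{i,\bar x_i,x_i}]. \tag{5}$$

Estimating a log-odds costs one power of $1/\gamma$. Moving $r-1$ steps away from a typical assignment costs $r-1$ more.

### 3.2 Parameter Estimation Algorithm

The algorithm Two-Point-Parameter-Learn receives the scopes and two batches of $m$ samples. It proceeds as follows.

- Using the counts $N'$ of the first batch, define
$$\hat u(x)=\sum_i\frac{\ell^2L}{L+\gamma^rN'_{B_i}(x_{B_i})}.$$
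Let $\bar x$ be a sample in this batch that minimizes $\hat u$.
- Using the counts $N$ of the second batch, set
$$\hat p_i(a\mid z)=\max\{\gamma/2,\ N_{\{i\}\cup B_i}(a,z)/N_{B_i}(z)\},$$
with $0/0=0$. Set $\hat g_{i,a,a'}(z)=\log\hat p_i(a'\mid z)-\log\hat p_i(a\mid z)$.
- Return $\tilde P(x)\propto\exp(\hat H(x)-C_1\hat u(x))$, for a constant $C_1$ fixed below.

The output has one factor on each set $\{i\}\cup B_i$. Each table has constant size, so the running time is $O(mn)$.

### 3.3 Sample Complexity

**Theorem 3** (Parameter learning: sample complexity). *Let $\epsilon>0$ and $0<\delta<1$. The output of* Two-Point-Parameter-Learn *satisfies $D_{\rm s}(P,\tilde P)\le\epsilon$ with probability at least $1-\delta$, provided that*
$$m\ge C\,\frac{n\,\ell^2L}{\gamma^{\lceil k/2\rceil}\,\epsilon}.$$

We first bound the error of one clipped estimate.

**Lemma 4.** *Let $K\sim\mathrm{Bin}(N,p)$ with $N\ge1$ and $p\ge\gamma$. Put $\xi=\log\max(\gamma/2,K/N)-\log p$. Then $|\xi|\le\ell$, and for every real $\lambda$,*
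$$\log\mathbb Ee^{\lambda\xi}\le C\ell^2(|\lambda|+\lambda^2)/(\gamma N).$$

*Proof.* The first claim is immediate. Let $Y=K/(Np)$. If $Y\ge1/2$, there is no clipping and $|\xi-(Y-1)|\le(Y-1)^2$. Otherwise this difference is at most $\ell+1\le8\ell(Y-1)^2$. Thus $|\mathbb E\xi|\le8\ell/(Np)$.

Also $|\xi|\le2\ell\min(|Y-1|,1/2)$. The Chernoff bound gives $\Pr(|\xi|>t)\le2\exp(-Npt^2/(12\ell^2))$ for all $t>0$. Hence $\xi-\mathbb E\xi$ is sub-Gaussian with variance proxy $C\ell^2/(Np)$. □

*Proof of Theorem 3.* Fix a regular first batch. Define

$$u_i(x)=\frac{\ell^2L}{L+\gamma^rmP(x_{B_i})},\qquad u=\sum_iu_i,\qquad \beta=\frac{nv^d\ell^2L}{\gamma^rm}.$$

By (2), $u/3\le\hat u\le5u$. Summing over assignments to each $B_i$ shows that $\mathbb E_Pu\le\beta$. The same calculation bounds the first-batch average of $\hat u$ by $\beta$, so $\hat u(\bar x)\le\beta$.

Fix $x$, and put $U_i=u_i(x)+u_i(\bar x)$ and $U=\sum_iU_i$. Unsubscripted expectations and the norms $\Vert\cdot\Vert_p$ below refer to the second batch. Let $\mathcal G_i$ be the event that $N_{B_i}(z)\ge mP(z)/4$ whenever $mP(z)\ge8L$. Set

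$$\Delta_i(x)=\mathbf 1_{\mathcal G_i}\;\mathcal I_{\bar x,x}[\hat g_{i,\bar x_i,x_i}-g_{i,\bar x_i,x_i}],\qquad\Delta=\sum_i\Delta_i .$$

*One variable.* Condition on the values of all variables except $X_i$ in every sample. This determines $\mathcal G_i$. On $\mathcal G_i$, the quantity $\Delta_i(x)$ is a combination, with fixed bounded coefficients, of $O(1)$ errors $\xi=\log\hat p_i(a\mid z)-\log P(a\mid z)$. Each $z$ is within distance $r-1$ of $y_{B_i}$ for some $y\in\{x,\bar x\}$. By (1),
$$\gamma mP(z)\ge\mu:=\gamma^rmP(y_{B_i}).$$

If $\mu<8L$, then $|\xi|\le\ell\le9u_i(y)$. If $\mu\ge8L$, then $\ell^2/(\gamma N_{B_i}(z))\le4\ell^2/\mu\le5u_i(y)/L$, and Lemma 4 applies. By Hölder's inequality over the $O(1)$ errors, the conditional log-moment generating function of $\Delta_i(x)$ is at most $CU_i(|\lambda|+\lambda^2/L)$.

*All variables.* Color the Markov network properly with $d+1$ colors. Given the values of all variables outside one color class, the $\Delta_i(x)$ in that class are independent and obey the bound just proved. Hölder's inequality over the classes yields

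$$\log\mathbb Ee^{\lambda\Delta(x)}\le C_2U(|\lambda|+\lambda^2/L)\qquad\text{for all }\lambda. \tag{6}$$

*The penalty.* Take $C_1=15C_2$ and $W(x)=\Delta(x)-C_1(\hat u(x)+\hat u(\bar x))$. Setting $\lambda=4L$ in (6) gives $\Vert e^{2W(x)}\Vert_{2L}\le1$. Equation (6) also gives
$$\Pr(|\Delta(x)|>C_2U+t)\le2e^{-t^2L/(4C_2U)},$$
so $\Vert W(x)\Vert_{4L}\le C(U+\sqrt U)$.

If $U\le1$, use the first bound in (3) and Cauchy–Schwarz. If $U>1$, use the second bound. In both cases $\Vert\psi(2W(x))\Vert_L\le CU$. Averaging over $x$ with Minkowski's inequality gives

$$\bigl\Vert\,\mathbb E_P\psi(2W)\,\bigr\Vert_L\le C\beta .$$

By Markov's inequality, $\mathbb E_P\psi(2W)\le eC\beta$ except with probability $e^{-L}\le\delta/8$. If the second batch is regular, every $\mathcal G_i$ holds, and Proposition 2 gives $\tilde P\propto Pe^W$. Lemma 1 completes the proof. □

The theorem allows $\epsilon>1$. For error $\eta$ per variable, it needs $O(\gamma^{-r}\ell^2L/\eta)$ samples. The corresponding bound of Abbeel et al. is $O(\gamma^{-(k+b)}L/\eta^2)$.

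## 4 Structure Learning

When the scopes are unknown, the penalty must cover errors whose locations we do not know. Write

$$\Delta(x)=\hat H(x)-H(x)+H(\bar x)=\sum_i\mathcal I_{\bar x,x}[e_{i,\bar x_i,x_i}],\qquad e=\hat g-g. \tag{7}$$

It is enough to compute a pointwise upper bound on $\Delta^2$ that has small mean.

**Lemma 5.** *Suppose that $\Delta(x)^2\le u(x)$ for all $x$, and that $\mathbb E_Pu\le\beta$. Then $\tilde P\propto\exp\bigl(\hat H-u/\max(1,\sqrt\beta)\bigr)$ satisfies*
$$D_{\rm s}(P,\tilde P)\le14\min(\beta,\sqrt\beta).$$

*Proof.* Apply Lemma 1 with $W=\Delta-u/\max(1,\sqrt\beta)$. If $\beta\ge1$, then $W\le\sqrt\beta/4$ everywhere and $-\mathbb E_PW\le2\sqrt\beta$, which suffices.

If $\beta<1$, then $W\le1/4$ everywhere. Where $u\le1$, we have $|W|\le2\sqrt u$, and (3) gives $\psi(2W)\le8e^{1/2}u\le14u$. Where $u>1$, (3) gives $\psi(2W)\le e^{1/2}+4u\le6u$. □

### 4.1 Estimating Log-Odds Without the Markov Blankets

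For $|A|\le2d$ and $0\le s<r$, define

$$\omega_{s,A}(z)=\ell\sqrt{L\big/\bigl(L+\gamma^{s+1}N_A(z)\bigr)}.$$

For a regular sample, summing over $z$ and using (2) shows that

$$\text{the empirical mean and the $P$-mean of }\ \omega_{s,A}^2\ \text{ are at most }\ C\ell^2L/(\gamma^{s+1}m). \tag{8}$$

Fix $i,a,a'$. For $i\notin A$, let $\hat g^A$ be the clipped empirical log-odds of Section 3.2, with $A$ in place of $B_i$. Call $\hat g$ *admissible* if it has order at most $k-1$, depends only on a set $B\not\ni i$ of size at most $d$, and satisfies

$$|\hat g(z)-\hat g^A(z)|\le C_3\,\omega_{0,A}(z)\quad\text{for all $z$ and all }A\supseteq B\text{ with }i\notin A,\ |A|\le2d.$$

For each $B$, this is a linear program with $O(1)$ unknowns.

**Lemma 6.** *For a suitable constant $C_3$ and any regular sample, the true log-odds $g$ is admissible. For every admissible $\hat g$, the error $e=\hat g-g$ has order at most $k-1$, depends on a set $A$ with $|A|\le2d$, and satisfies $|e|\le2C_3\,\omega_{0,A}$.*

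*Proof.* Let $A\supseteq B_i$, so that $g$ is the true log-odds given $X_A$. Put $\mu=\gamma mP(X_A=z)$.

If $\mu\ge32L$, each count used in $\hat g^A(z)$ has relative error at most $\sqrt{2L/\mu}+L/\mu<0.3$. No clipping occurs, and $|\hat g^A(z)-g(z)|\le C\sqrt{L/\mu}$. If $\mu<32L$, the error is at most $2\ell$. By (2), both bounds are at most $C_3\,\omega_{0,A}(z)$.

For the second claim, take $A=B\cup B_i$ and compare both functions with $\hat g^A$. □

There are many possible sets $A$, and adding up error bounds over all of them would be wasteful. We use the following form of the theorem of Kiefer and Wolfowitz (1960), with the algorithm of Khachiyan (1996).

**Proposition 7** (Kiefer & Wolfowitz; Khachiyan). *Given a finite set $V$ of vectors spanning a space of dimension $\nu$, one can compute in polynomial time a distribution $\pi$ on $V$ such that every linear functional $\varphi$ satisfies*
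$$\max_{q\in V}\varphi(q)^2\le2\nu\,\mathbb E_{q\sim\pi}\varphi(q)^2.$$

Let $\mathcal Q_{s,A}$ be the set of functions $q$ of $x_A$ that have order at most $k-1-s$ and satisfy $|q|\le\omega_{s,A}$. This is a polytope with $O(1)$ vertices. Let $V_s$ consist of the vertices of all $\mathcal Q_{s,A}$ with $|A|\le2d$, viewed as functions of $x$ and represented by their canonical coefficients. Their span has dimension $\nu_s=O(n^{k-1-s})$. Take $\pi_s$ from Proposition 7 and define

$$\Phi(x)=\sum_{s=0}^{r-1}2\nu_s\,\mathbb E_{q\sim\pi_s}q(x)^2 .$$

Evaluation at $x$ is a linear functional, and its square is convex. Therefore

$$q(x)^2\le\Phi(x)\qquad\text{for all }x,s,A\text{ and all }q\in\mathcal Q_{s,A}. \tag{9}$$

### 4.2 Structure Learning Algorithm

For sufficiently large constants $C_4$ and then $C_5$, let

$$\beta=C_5\,n^2\min(n,1/\gamma)^{k-r}\ell^2L/(\gamma^rm).$$

The algorithm Two-Point-Structure-Learn proceeds as follows.

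- For every $i,a,a'$, find an admissible $\hat g_{i,a,a'}$.
- If $\gamma\ge1/n$, choose any baseline $\bar x$ and set $u\equiv\beta$.
- If $\gamma<1/n$, let $\bar x$ be a sample minimizing $\Phi$, and set $u(x)=C_4n^2(\Phi(x)+\Phi(\bar x))$.
- Form $\hat H$ by (5) and return the distribution of Lemma 5.

The running time is $m\,n^{O(k+d)}$. The function $\hat H$ has order at most $k$, and $\Phi$ has order at most $2k-2$. The output is thus a factor graph with factors of size at most $2k-2$.

**Theorem 8** (Structure learning: sample complexity). *Let $\epsilon>0$ and $0<\delta<1$. The output of* Two-Point-Structure-Learn *satisfies $D_{\rm s}(P,\tilde P)\le\epsilon$ with probability at least $1-\delta$, provided that*
$$m\ge C\,\frac{n^2\,\min(n,1/\gamma)^{\lfloor k/2\rfloor}\,\ell^2L}{\gamma^{\lceil k/2\rceil}\,\max(\epsilon,\epsilon^2)}.$$

*Proof.* Assume that the sample is regular. We verify the hypotheses of Lemma 5. By Lemma 6, the sum (7) has $O(n)$ nonzero terms. Each is a bounded multiple of $\partial_Te(x;\bar x)$ or $\partial_Te(\bar x;x)$, where $|T|<r$ and $T$ lies in the set $A$ on which $e$ depends.

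Suppose that $\gamma\ge1/n$. Lemma 6 and (8) give $\mathbb E_Pe^2\le C\ell^2L/(\gamma m)$. By (4), for every $y$ and $X$,
$$e(y)=\sum_{T\subseteq A,\ |T|\le k-1}\partial_Te(X;y).$$
Take $L^2$ norms over $X\sim P$ and use (1). This gives $e(y)^2\le C\gamma^{-(k-1)}\mathbb E_Pe^2$. Hence $\Delta^2\le Cn^2\ell^2L/(\gamma^km)\le\beta$.

Suppose instead that $\gamma<1/n$. Consider a term $\partial_Te(y;y')$ with $|T|=s$, and define

$$q(z)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}e(y'_U,\,y_{T\setminus U},\,z_{-T}).$$

Then $q(y)=\partial_Te(y;y')$, and $q$ depends only on $A\setminus T$. Only summands of $e$ whose scope contains $T$ survive, so $q$ has order at most $k-1-s$. By (1) and (2), $\omega_{0,A}(c,z)^2\le15\,\omega_{s,A\setminus T}(z)^2$ for every assignment $c$ to $T$. Thus $q/C\in\mathcal Q_{s,A\setminus T}$.

Now (9) gives $\partial_Te(y;y')^2\le C\Phi(y)$, and so $\Delta^2\le u$. By (8), both $\mathbb E_P\Phi$ and the empirical mean of $\Phi$ are at most

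$$C\sum_{s=0}^{r-1}n^{k-1-s}\frac{\ell^2L}{\gamma^{s+1}m}\le C\,\frac{n^{k-r}\ell^2L}{\gamma^rm}.$$

The last inequality uses $n\gamma<1$. Since $\Phi(\bar x)$ is at most the empirical mean, $\mathbb E_Pu\le\beta$. □

For error $\eta$ per variable, the theorem never needs more than $O(\gamma^{-k}\ell^2L/\eta^2)$ samples. The main theorem of Abbeel et al. needs $O(\gamma^{-6(k+b)}L/\eta^4)$. Once $\gamma$ falls below $1/n$, our bound grows only with exponent $r$.

### 4.3 Removing the Bound on Connectivity

In this subsection, constants depend only on $k$ and $v$.

**Theorem 9** (Structure learning: arbitrary connectivity). *Let $P$ have factors of size at most $k$ and conditionals at least $\gamma$. In time polynomial in $n^k$, $m$ and $\ell$, one can compute from $m$ samples a factor graph $\tilde P$, with factors of size at most $2k-2$, such that with probability at least $1-\delta$,*
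$$D_{\rm s}(P,\tilde P)\le C\,\frac{n^{5k}\,\ell^2\log(mn\ell/\delta)}{\gamma^{\lceil k/2\rceil}\,m}.$$

*Proof.* Let $L'=\log(mn\ell/\delta)$. Let $\phi(x)\in\{0,1\}^\nu$ list the indicators of all assignments to at most $k-1$ variables, so that $\nu=O(n^{k-1})$.

*Log-odds.* Fix a reference value $a_0$ of $X_i$. By (4), each $g_{i,a_0,a}$ is a combination of the features that do not involve $X_i$, with coefficients in $[-2^k\ell,2^k\ell]$. Maximize the multinomial logistic log-likelihood of $X_i$ over this box, to additive accuracy $1$. This is a convex program. Round the coefficients toward zero to multiples of $1/(m\nu)$. The result lies in a fixed set of size $e^{O(\nu L')}$, and its log-likelihood is at most $3$ below that of the true conditional $p$.

For a fixed candidate $p'$, let
$$h^2=\mathbb E_P\sum_a\Bigl(\sqrt{p'(a\mid X_{-i})}-\sqrt{p(a\mid X_{-i})}\Bigr)^2.$$
The square root of its likelihood ratio has mean $(1-h^2/2)^m$. By Markov's inequality and a union bound, with probability $1-\delta/2$ all $n$ fitted conditionals have $h^2\le C\nu L'/m$.

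Writing $t=\log(p'/p)$, we have $|t|\le C\nu\ell$ and
$$(\sqrt{p'}-\sqrt p)^2=p\,(e^{t/2}-1)^2\ge\gamma t^2/(2+|t|)^2.$$
Every log-odds error therefore satisfies $\mathbb E_Pe^2\le\rho:=C\nu^3\ell^2L'/(\gamma m)$.

*The penalty.* Expanding (7) gives $O(n^r)$ terms with bounded coefficients. Each is $q(x)$ or $q(\bar x)$, where $q$ is an error $e$ with at most $r-1$ variables fixed. Such a $q$ equals $\theta\cdot\phi$ with $\Vert\theta\Vert_1\le C\nu\ell$. By (1), $\mathbb E_Pq^2\le\gamma^{1-r}\rho$.

Let $\Sigma=\mathbb E_P\phi\phi^\top$, let $\hat\Sigma$ be its empirical version, and put $\tau=C\nu L'/m$. With probability $1-\delta/2$,

$$\tfrac12(\Sigma+\tau I)\preceq\hat\Sigma+\tau I\preceq2(\Sigma+\tau I).$$

This is trivial if $\tau\ge\nu$. Otherwise use the matrix Chernoff bound (Tropp, 2012): an average of $m$ IID positive semidefinite $\nu\times\nu$ matrices with mean $I$ and norm at most $M$ has spectrum in $[1/2,2]$, except with probability $2\nu e^{-m/(8M)}$. Apply it to $(\Sigma+\tau I)^{-1/2}(\phi\phi^\top+\tau I)(\Sigma+\tau I)^{-1/2}$, with $M=2\nu/\tau$.

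Put $K(x)=\phi(x)^\top(\hat\Sigma+\tau I)^{-1}\phi(x)$, which has order at most $2k-2$. By Cauchy–Schwarz,

$$q(x)^2\le2K(x)\bigl(\mathbb E_Pq^2+\tau\Vert\theta\Vert_2^2\bigr)\le C\gamma^{1-r}\rho\,K(x).$$

We have $\mathbb E_PK\le2\nu$, and a sample $\bar x$ minimizing $K$ has $K(\bar x)\le\nu$. Apply Lemma 5 with
$$u(x)=Cn^{2r}\gamma^{1-r}\rho\,\bigl(K(x)+K(\bar x)\bigr),\qquad \beta=Cn^{2r}\nu^4\ell^2L'/(\gamma^rm).$$
Finally, $2r+4(k-1)\le5k$. □

## 5 Lower Bounds

Any lower bound polynomial in $1/\gamma$ must be computational. The sets $\{x:P(x)>P'(x)\}$ are halfspaces in $O(n^k)$ features. The minimum distance estimate (Devroye & Lugosi, 2001) therefore finds a member of our class at total variation distance $O(\sqrt{n^k/m})$ from $P$. For two members of the class, $D_{\rm s}\le2n\ell\cdot\mathrm{TV}$.

An *efficient learner* receives $n,\gamma,\epsilon$ and $m(n,\gamma,\epsilon)$ samples, and runs in time polynomial in $n$, $1/\gamma$ and $1/\epsilon$. It may describe $\tilde P$ in any form from which ratios $\tilde P(x')/\tilde P(x)$ can be evaluated in polynomial time. For every $P$ in the class, it must achieve $D_{\rm s}(P,\tilde P)\le\epsilon$ with probability at least $2/3$.

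**Assumption.** There exist an indistinguishability obfuscator for all circuits and an injective length-doubling pseudorandom generator $\mathsf{PRG}$, both secure against polynomial-size circuits.

An obfuscator preserves the function computed by a circuit, and makes equivalent circuits of equal size computationally indistinguishable. Jain, Lin and Sahai (2021) construct one from well-studied assumptions. The generator exists if one-way permutations do. It yields puncturable pseudorandom functions (see Sahai & Waters, 2014): a key punctured at a fixed point evaluates the function everywhere else, while the value at that point remains pseudorandom.

**Theorem 10** (Efficient learning: lower bounds). *Under the assumption, for every $k\ge2$ there are constants $d,a_0,c>0$ with the following property. Take any efficient learner for binary factor graphs with factor size at most $k$ and all $|B_i|\le d$. Fix $a\ge a_0$ and $a'\ge0$. Then for infinitely many $n$, with some $\gamma=\Theta(n^{-a})$ and $\epsilon=\Theta(n^{-a'})$:*

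1. *$m\ge c\,n\,\gamma^{-\lceil k/2\rceil}/\epsilon$, even if the learner is given the scopes;*
2. *$m\ge c\,n^2\gamma^{-\lceil k/2\rceil}/\epsilon$, if $k\ge3$ and the learner is not given the scopes.*

We build a distribution with two modes whose relative sizes are computationally hidden. To balance the modes, the learner must estimate a weight. That weight is visible locally only when $r$ variables take unlikely values together.

### 5.1 Hiding the Size of a Mode

Let $\kappa$ be the security parameter. Call the first bit of a circuit's input its *mode*.

**Lemma 11.** *Let $m'$ and $R\ge2$ be polynomially bounded in $\kappa$, with $R$ a power of two. There are an integer $M$ and random circuits $\Gamma_0,\Gamma_1$ with the following properties for large $\kappa$.*

- *Their common size is a fixed polynomial in $\kappa$, independent of $m'$ and $R$.*
- *$\Gamma_0$ accepts $MR$ inputs of each mode. $\Gamma_1$ accepts $MR$ inputs of mode $0$ and $M(R-1)$ of mode $1$.*
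- *Let $\pi_\sigma$ choose a fair mode and then a uniform input of that mode accepted by $\Gamma_\sigma$. Given $\Gamma_\sigma$ and $m'$ draws from $\pi_\sigma$, polynomial-size circuits have advantage $o(1)$ in guessing $\sigma$.*

*Proof.* Let $M$ be the least power of two that is at least $\kappa m'^2$. Use indices $u=(o,j,t)\in\{0,1\}\times[M]\times[R]$, written with $\kappa$ bits. Take independent pseudorandom functions $F$ and $F'$, where $F$ is puncturable with $\kappa$-bit values and $F'$ has values in $[R]$.

For $0\le J\le M$, let $C^J$ accept $(u,y)$ if $u$ is an index, $y=F(u)$, and $u$ is not of the form $(1,j,F'(j))$ with $j\le J$. Pad all circuits in this proof to one fixed polynomial size. Let $\Gamma_0$ and $\Gamma_1$ be obfuscations of $C^0$ and $C^M$. The first two properties hold.

Keep the draws distributed as $\pi_1$, and pass from $C^{J-1}$ to $C^J$ as follows. Let $u^*=(1,J,F'(J))$. This index is never drawn, so the draws can be generated from the key punctured at $u^*$.

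First use the punctured key away from $u^*$, and at $u^*$ test whether $\mathsf{PRG}(y)=z^*$, where $z^*=\mathsf{PRG}(F(u^*))$. By injectivity the function is unchanged. Next replace $F(u^*)$ by a uniform string, and then replace $z^*$ by a uniform string. With probability at least $1-2^{-\kappa}$, the string $z^*$ now has no preimage, so the circuit is equivalent to $C^J$. After obfuscation, each step is indistinguishable from the preceding one.

Since $M$ is polynomial, $\Gamma_1$ with draws from $\pi_1$ is indistinguishable from $\Gamma_0$ with draws from $\pi_1$. We may build $C^0$ without the key of $F'$, so we can now replace $F'$ by a random function. With probability at least $1-1/\kappa$, the drawn values of $j$ are distinct. In that case the values of $t$ are independent and uniform, as under $\pi_0$. □

### 5.2 The Hard Factor Graphs

Rewrite $\Gamma_\sigma$ with AND, NOT and copy gates of bounded fan-out, and give each wire a *logical variable*. Penalize gates with inputs $x,y$ and output $z$ by
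$$xy-2z(x+y)+3z,\qquad(x+z-1)^2,\qquad(x-z)^2,$$
respectively. Penalize the circuit's output $z$ by $1-z$. Each penalty is a nonnegative integer that vanishes exactly when its constraint holds.

Pad with variables forced to zero, and append a chain of copies of the mode bit. We may thus assume that the number $n_0$ of logical variables is a fixed polynomial in $\kappa$, and that half of them are copies of the mode. Let $Q$ be the total penalty. Its zeros correspond bijectively to the accepted inputs.

Let $N_0$ be the least odd square that is at least $n_0+\kappa$. Replace each logical variable by a *cluster* of $N_0$ *core variables*. Join each cluster by a graph of bounded degree whose edge expansion is bounded below (Gabber & Galil, 1981). Writing $x^t$ for the $t$-th copy of the logical variables, set

$$\mathcal E_{\rm core}(x)=\sum_{t=1}^{N_0}Q(x^t)+c_1\cdot\#\{\text{cluster edges whose ends disagree}\}.$$

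Let $\mathrm{dec}(x)$ be the vector of cluster majorities. Call a core variable *wrong* if it disagrees with its cluster's majority, and let $F_c$ be the number of wrong core variables. Each changes the first sum by $O(1)$, while expansion produces $\Omega(F_c)$ disagreeing edges. For a large enough integer constant $c_1$,
$$\mathcal E_{\rm core}(x)\ge N_0Q(\mathrm{dec}(x))+2F_c .$$

Choose an integer constant $d_0$ such that flipping one variable changes $\mathcal E_{\rm core}$ by at most $d_0-1$. Add $G$ disjoint *groups* of $2r-1$ *probe* variables. Join each probe to $d_0$ variables of a single cluster that represents a copy of the mode, using no core variable twice. We can take $G=\Theta(n)$, where $n$ is the total number of variables.

Let $\mathcal E$ be $\mathcal E_{\rm core}$ plus the number of disagreeing probe edges. Call a probe wrong if it disagrees with its cluster's majority, and let $F_p$ count the wrong probes. At least $d_0F_p-F_c$ probe edges disagree, so

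$$\mathcal E(x)\ge N_0Q(\mathrm{dec}(x))+F_c+d_0F_p. \tag{10}$$

Put $a_0=2d_0$. Let $w$ be the largest power of $1/2$ that is at most $n^{-a/d_0}$, so $w\le n^{-2}$. Let $R\ge2$ be a power of two with $R=\Theta(n^{a'/2})$. Set

$$\gamma=w^{d_0}/4,\qquad\epsilon=10^{-6}/R^2,\qquad h_0=0,\qquad h_1=\log\tfrac R{R-1}\le\tfrac2R.$$

Let $\zeta(x)$ be the fraction of groups whose majority is $1$. The target distribution is

$$P_\sigma(x)\propto w^{\mathcal E(x)}e^{h_\sigma\zeta(x)}.$$

Its factors have size at most $\max(2,2r-1)\le k$, and its Markov blankets have size at most a constant $d$. One flip changes $\mathcal E$ by at most $d_0$ and $h_\sigma\zeta$ by at most $1$. All conditionals are therefore at least $1/(1+e\,w^{-d_0})\ge\gamma$.

### 5.3 Proof of Theorem 10

Suppose that $m$ is below the claimed bound for all large $\kappa$. We will contradict Lemma 11 with $m'=4(m+\kappa)$.

Call $x$ *valid* if $Q(\mathrm{dec}(x))=0$, and write $\mathrm{mode}(x)$ for its decoded mode. Define

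$$S_\sigma(x)\ \propto\ \mathbf 1[x\text{ valid}]\;w^{\mathcal E(x)}e^{h_\sigma\mathrm{mode}(x)}\ \propto\ \pi_\sigma(\mathrm{dec}(x))\,w^{\mathcal E(x)}.$$

An assignment is determined by its decoding and its set of wrong variables. By (10) and $(1+w)^n\le2$, the sum of $w^{\mathcal E(x)}$ over assignments decoding to $s$ is at most $2w^{N_0Q(s)}$. If $Q(s)=0$, this sum is at least $1$. Restricting the same sum to assignments with specified wrong probes, we obtain three facts:

- Invalid assignments have $P_\sigma$-probability at most $2e\cdot2^{n_0}w^{N_0}=O(2^{-\kappa})$.
- Each mode has $S_\sigma$-probability at least $1/3$.
- Under $S_\sigma$, any $j$ specified probes are all wrong with probability at most $2(4\gamma)^j$.

*Simulating $S_\sigma$.* Take a draw from $\pi_\sigma$, compute its logical assignment $s$, and copy $s$ to all clusters and probes. Flip each variable independently with probability $w/(1+w)$. Let $x$ be the result and $f$ the number of flips. If $\mathrm{dec}(x)=s$, accept with probability $w^{\mathcal E(x)-f}$, which is at most $1$ by (10). Otherwise reject.

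An accepted assignment has law $S_\sigma$, and acceptance has probability at least $1/2$. The procedure does not use $\sigma$, and its coins can be implemented with negligible error. With probability $1-o(1)$, the $m'$ draws yield $m+\kappa$ samples.

*Closeness when the scopes are known.* Let $P'_\sigma$ be $P_\sigma$ conditioned on validity. Then $P'_\sigma\propto S_\sigma e^W$ with $W=h_\sigma(\zeta-\mathrm{mode})$. We have $|W|=h_\sigma Y/G\le1$, where $Y$ counts the groups with at least $r$ wrong probes. The third fact gives
$$\mathbb E_{S_\sigma}Y^2\le C(G\gamma^r+G^2\gamma^{2r})\le CG\gamma^r.$$
By Lemma 1 and (3),

$$D_{\rm s}(S_\sigma,P'_\sigma)\le C\epsilon\gamma^r/n. \tag{11}$$

If $m\le cn\gamma^{-r}/\epsilon$ and $c$ is small, Pinsker's inequality shows that $S_\sigma^{\otimes m}$ and $P_\sigma^{\otimes m}$ are within total variation distance $0.01+o(1)$.

*Closeness when the scopes are unknown.* Now let $k\ge3$, so that $r\ge2$. Arrange the probes in $2r-1$ columns of length $G$. Obtain a random grouping $\Pi$ by permuting each column uniformly and taking rows. The distribution $S_\sigma$ does not depend on $\Pi$.

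Let $\Pi'$ be an independent grouping, with associated $W'$ and $Y'$. The $\chi^2$-divergence of the mixture $\mathbb E_\Pi\,(P'_{\sigma,\Pi})^{\otimes m}$ from $S_\sigma^{\otimes m}$ equals $\mathbb E_{\Pi,\Pi'}(1+z)^m-1$, where

$$z=\frac{\mathrm{Cov}_{S_\sigma}(e^W,e^{W'})}{\mathbb E_{S_\sigma}e^W\;\mathbb E_{S_\sigma}e^{W'}}\le\frac{C\epsilon}{n^2}\bigl(\mathbb E_{S_\sigma}YY'+G^2\gamma^{2r}\bigr).$$

Let $\Xi$ count the pairs of groups, one from each grouping, that share at least $r$ probes. For any other pair, both majorities can be wrong only if at least $r+1$ probes are wrong. Since $\gamma\le n^{-2}$,
$$\mathbb E_{S_\sigma}YY'\le C(\Xi\gamma^r+G^2\gamma^{r+1})\le C\gamma^r(\Xi+1).$$
For $m\le cn^2\gamma^{-r}/\epsilon$, the $\chi^2$-divergence is thus at most $\mathbb Ee^{Cc(\Xi+1)}-1$.

For each pair of columns, count the pairs of probes from those columns that share a group in both groupings. Since $r\ge2$, these $\binom{2r-1}2$ counts sum to at least $\Xi$. Each is distributed as the number of fixed points of a uniform permutation, whose moment generating function at $\lambda\ge0$ is at most $\exp(e^\lambda-1)$. By Hölder's inequality, the $\chi^2$-divergence tends to $0$ with $c$, uniformly in $n$. So for small $c$, the mixture $\mathbb E_\Pi P_{\sigma,\Pi}^{\otimes m}$ is again within total variation distance $0.01+o(1)$ of $S_\sigma^{\otimes m}$.

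*Recovering $\sigma$.* By (11), $\mathrm{TV}(S_\sigma,P_\sigma)=o(1/R)$ for every grouping. By Pinsker's inequality, success of the learner therefore implies

$$\mathrm{TV}(\tilde P,S_\sigma)\le1/(1000R). \tag{12}$$

This event does not involve $\Pi$. In either setting, running the learner on $m$ simulated samples gives (12) with probability at least $2/3-0.01-o(1)$.

Among the $\kappa$ unused samples, let $x$ and $x'$ be the first of modes $0$ and $1$. They exist with probability $1-o(1)$. Under (12), Markov's inequality shows that $|\tilde P/S_\sigma-1|>1/(8R)$ has $S_\sigma$-probability at most $0.016$. The probability that this happens at $x$ or $x'$ is at most $2\cdot3\cdot0.016<0.1$. Compute

$$\frac{\tilde P(x')}{\tilde P(x)}\;w^{\mathcal E(x)-\mathcal E(x')}=e^{h_\sigma}\,\frac{\tilde P(x')/S_\sigma(x')}{\tilde P(x)/S_\sigma(x)}.$$

Outside the exceptional events, this is at most $1+0.3/R$ when $\sigma=0$, and at least $1+0.6/R$ when $\sigma=1$. We thus recover $\sigma$ with probability above $0.55$ in each case, contradicting Lemma 11. □

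## 6 Related Work

### 6.1 Learning Markov Networks

After Abbeel et al. (2005), faster algorithms for Ising models were given by Bresler (2015) and Vuffray et al. (2016). Klivans and Meka (2017), Hamilton et al. (2017), Wu et al. (2019) and Vuffray et al. (2020) treat larger factors or larger domains.

The result of Vuffray et al. (2020) is the closest to our setting. In terms of their maximum interaction strength $\lambda$, which guarantees $\gamma\ge e^{-2\lambda}/v$, their sample size for parameter accuracy $\alpha$ scales as $e^{4k\lambda}\alpha^{-4}$. Our bounds scale as $e^{2\lceil k/2\rceil\lambda}$, up to polynomials in $n$ and $\lambda$. Parameter recovery is a stronger goal than ours, and by Section 2.2 no improvement in it can reach this exponent. Chandrasekaran and Klivans (2024) avoid the worst-case dependence on the weights when the weights are random.

Devroye et al. (2020) give minimax rates for Ising models in total variation, without efficient algorithms. Koehler et al. (2023) obtain KL guarantees for pseudolikelihood under a functional inequality that implies rapid mixing. Daskalakis et al. (2025) analyze pseudolikelihood for Ising models in total variation; in the bounded-width case their constants are exponential in the width. That local estimators can miss the relative weights of modes is well known (e.g., Wenliang et al., 2019).

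### 6.2 Hardness

The lower bounds of Santhanam and Wainwright (2012) concern recovery of the graph. The noisy parity barrier (see Klivans & Meka, 2017) concerns the exponent of $n$ in the running time. Bogdanov et al. (2008) embed circuits in Markov networks with hidden variables.

Risteski and Vuong (2026) prove that learning to *sample* from an Ising model is cryptographically hard, in a regime where its parameters are easy to learn. Their reduction also embeds a circuit, replaces variables by clusters and uses rejection sampling. Ours rules out learning even an unnormalized density below a sharp sample size. Lemma 11 uses the punctured programming method of Sahai and Waters (2014).

### 6.3 Techniques

The integral in Proposition 2 is Owen's (1972) formula for the Shapley value. It is known that Shapley values of low-order functions are determined by very small and very large coalitions (Hu & Wang, 2023; Uribarri & Matakos, 2026). Our contribution is the use of this fact in learning distributions.

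Conditioning on the complement of a color class goes back to Besag (1974), and combining classes by Hölder's inequality follows Janson (2004). Subtracting an uncertainty penalty is the pessimism principle of offline reinforcement learning (e.g., Jin et al., 2021).

## 7 Discussion

We have shown that factor graphs with factors of size $k$ can be learned in polynomial time from a number of samples proportional to $\gamma^{-\lceil k/2\rceil}$, up to logarithms. This holds with or without knowledge of the structure, and with or without bounded connectivity. Under a cryptographic assumption, the exponent is optimal in each of these settings.

Several questions remain. For structure learning, our upper and lower bounds differ in the power of $n$, and Theorem 8 improves on $\gamma^{-k}$ only when $\gamma<1/n$. We do not know whether the optimal exponent can be attained with output factors of size $k$. Finally, our analysis assumes that the generating distribution lies in the target class. We have not extended the graceful degradation guarantees of Abbeel et al. to these sample sizes.
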